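# A fourth-root law for rank-revealing ULV decompositions computed by column updating

Claude

*Autonomous unpublished manuscript*

**Abstract**

The scaled total least squares (STLS) method of Xu, Qiao and Wei builds a rank-revealing ULV decomposition one column at a time. We ask how large a singular value this process can miss when it runs in exact arithmetic and tests the rank against a tolerance $\tau$ after every column. Let the matrix be $m$-by-$n$, with $r=\min(m,n)\ge2$. For deflation by exact singular vectors, the square of the worst missed singular value is $\tau^2\sqrt{rn/(r+n)}$, up to an additive $\tau^2$. For $m\ge n$ the loss is thus asymptotically the factor $(n/2)^{1/4}$, whereas the standard bound is $\sqrt n$. If the condition estimator may have relative error $\delta$ and no refinement is used, the worst loss for $m\ge n$ has order $(\delta n+\sqrt n)^{1/2}$. One step of inverse iteration in each test restores a fourth-root bound for every estimator. With exact or safeguarded deflation, a gap condition and an exact final singular vector, the error in the STLS solution is of third order in $\tau$.

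## 1 Introduction

Stewart [11, 12] showed how to update a two-sided orthogonal decomposition so that it continues to display a numerical rank. For $A\in\mathbb R^{m\times n}$ and $r=\min(m,n)$, the rank-revealing ULV decomposition (RRULVD) has the form

$$A=P\begin{bmatrix}L&0\\H&F\end{bmatrix}Q^T,\tag{1}$$

where $P$ and $Q$ have $r$ orthonormal columns, $L$ and $F$ are lower triangular, and the order $k$ of $L$ is the computed rank.

Xu, Qiao and Wei [15] use (1) to solve rank-deficient instances of the STLS problem of Rao [10]. They obtain the entire decomposition by appending the columns of $A$ in turn. After each column, the smallest singular value of the enlarged leading block is compared with a tolerance $\tau$, and one direction is deflated if that value is at most $\tau$. Their error analysis then assumes that $H$ and $F$ are negligible.

However, the test never examines the norm of $[H\ F]$, and small rows can add up to a large singular value. This raises the question: *how large can $\sigma_{k+1}(A)$ be when the algorithm reports rank $k$?*

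Each deflation moves a row of norm at most $\tau$ into $[H\ F]$, which gives the standard estimate

$$\sigma_{k+1}(A)\le\|[H\ F]\|_F\le\sqrt{n-k}\,\tau.\tag{2}$$

For the incremental SVD, which discards the small rows, Zhang [16] proves a 2-norm bound of order $\sqrt n\,\tau$ and shows that this order is attained; see also [3]. Mathias and Stewart [9] and Fierro and Bunch [6] bound the errors in singular values and subspaces in terms of $H$ and $F$. These a posteriori bounds leave open how large the updating makes the two blocks. Van Huffel and Zha [14] apply such decompositions to total least squares. The subspace tracker in [1] performs essentially the step studied here, with a fixed rank. The Schur method [13] counts the singular values above $\tau$ exactly, but it is a different algorithm, based on hyperbolic rotations. For orthogonal ULV updating we know of no a priori bound of smaller order than (2).

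We show that the correct order is $n^{1/4}\tau$ when deflation uses exact singular vectors. Section 2 describes the updating in terms of subspaces. Section 3 determines the worst value of $\sigma_{k+1}(A)^2/\tau^2$ to within one, for all $m,n\ge2$. Section 4 finds how accurate a condition estimator must be to preserve this order, and gives a safeguard that removes the requirement. The STLS solution is analyzed in Section 5, and the bounds are tabulated in Section 6. Arithmetic is exact throughout.

## 2 Algorithm

Let $M=AA^T$, where $A$ consists of the columns read so far, and let $S$ be the span of the first $k$ columns of $P$. For a subspace $T$ with orthonormal basis $P_T$, write $M_T=P_T^TMP_T$. By (1),

$$P^TMP=\begin{bmatrix}LL^T&LH^T\\HL^T&N\end{bmatrix},\qquad N:=HH^T+FF^T.\tag{3}$$

Hence $M_S=LL^T$ and $\sigma_{k+1}(A)^2\le\|[H\ F]\|_2^2=\|N\|_2$, with the convention $\sigma_{r+1}(A)=0$.

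When a column $a$ arrives, Algorithms 2 and 3 of [15] rotate its component orthogonal to $S$ into position $k+1$ and restore the triangular form. The enlarged leading block therefore belongs to a subspace containing $S$ and $a$. A deflation rotates a left vector of this block into the last position and removes it from the block. Rotations from the right affect neither $M$ nor $S$, so the process can be written as follows.

**Algorithm 1 (Column updating)**
*The input is $A$ and $\tau>0$. Start with $M=0$ and $S=\{0\}$, and do the following for each column $a$.*

1. *Enlargement: replace $S$ by a subspace that contains $S$ and $a$ and has dimension at most $\dim S+1$.*
2. *Insertion: replace $M$ by $M+aa^T$.*
3. *Test: if $S\ne\{0\}$, obtain a unit vector $q\in S$ from a condition estimator. If $q^TMq\le\tau^2$, deflate, that is, replace $S$ by $S\cap q^\perp$.*
4. *Refinement (optional): change $S$ within $\operatorname{range}(P)$, keeping its dimension, so that none of the ordered eigenvalues of $M_S$ decreases.*

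The matrix $M$ is used only in the analysis. If $y$ holds the coordinates of $q$, the test reads $\|L^Ty\|_2\le\tau$. We call the deflation *exact* if $y$ is always a left singular vector for $\sigma_{\min}(L)$.

Three remarks connect this description with [15].

- Deflation in [15] starts from a right vector $w$. For nonsingular $L$, it removes the left direction $y=Lw/\|Lw\|_2$. The two versions therefore agree for exact singular vectors.
- The refinement in Algorithm 5 of [15] is an instance of step 4. Eliminating a trailing row with leading part $h^T$ turns $L$ into $\tilde L$ with $\tilde L^T\tilde L=L^TL+hh^T$. The new $M_S$ is $\tilde L\tilde L^T$ plus a positive semidefinite matrix.
- The test must be made for every column. If it is skipped whenever $a$ is within $\tau$ of $S$, then $n$ copies of a column of norm $\tau$ attain (2).

Below, $k$ is the final rank and $d:=n-k$. A column raises $\dim S$ by at most one, so there are at most $d$ deflations. The range of $P$ only grows, so its final range contains all the columns and all the subspaces that occur. In Sections 3 and 4 we identify this range with $\mathbb R^r$, and we scale $\tau=1$ in the derivations.

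## 3 Accuracy of the RRULVD

For $0\le c\le1$, define

$$\Psi_c:=\|M-cI\|_F^2-\|M_S-cI\|_F^2=\|N-cI\|_F^2+2\|HL^T\|_F^2,\tag{4}$$

where the second form comes from (3). Initially $\Psi_c=rc^2$.

*Insertion leaves $\Psi_c$ unchanged.* Indeed, $a\in S$ at that moment, so both squared norms in the first form of (4) increase by $2a^T(M-cI)a+\|a\|_2^4$. This is a case of the known exactness of Krylov projection for updating traces of powers; see [8, Section 3.3].

Suppose that deflation is exact. We show by induction that all eigenvalues of $M_S$ exceed 1 after each column, and we track $\Psi_c$ at the same time. If step 1 does not change $S$, insertion cannot lower these eigenvalues, and there is no deflation.

Otherwise, let $T$ be the enlarged subspace, and let $\theta\le\theta'$ be the smallest eigenvalues of $M_T$ before and after insertion. By Cauchy interlacing, the other eigenvalues of $M_T$ are at least the corresponding eigenvalues of $M_S$, which exceed $1\ge c$. Thus enlargement lowers $\Psi_c$ by at least $(\theta-c)^2$.

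If $\theta'>1$, the subspace $T$ is kept. If $\theta'\le1$, deflation removes exactly the eigenvalue $\theta'$, and the net increase of $\Psi_c$ is at most

$$(\theta'-c)^2-(\theta-c)^2.$$

This is at most zero when $\theta'\le c$, and at most $(1-c)^2$ when $c\le\theta'\le1$. In every case the retained eigenvalues exceed 1. Refinement can only raise them, so it cannot increase $\Psi_c$. Summing over the columns,

$$\Psi_c\le rc^2+d(1-c)^2.$$

The right side is smallest at $c=d/(r+d)$, where it equals $rd/(r+d)$. Also, $\|N\|_2\le c+\sqrt{\Psi_c}$. Finally, the Hoffman–Wielandt inequality [7] applies to the matrix (3) and $\operatorname{diag}(LL^T,cI)$, whose squared Frobenius distance is $\Psi_c$. Restoring $\tau$, we have proved the following.

**Theorem 3.1** *With exact deflation, with or without refinement, every singular value of the computed $L$ exceeds $\tau$, and for all $c\in[0,1]$,*

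$$\|N-c\tau^2I\|_F^2+2\|HL^T\|_F^2\le\big(rc^2+d(1-c)^2\big)\tau^4.\tag{5}$$

*In particular, with $c=d/(r+d)$ and $\gamma=rd/(r+d)$,*

$$\sigma_{k+1}(A)^2\le\|[H\ F]\|_2^2\le(c+\sqrt\gamma)\,\tau^2,\qquad \|HL^T\|_F\le\sqrt{\gamma/2}\;\tau^2,$$

$$\sum_{i\le k}\big(\sigma_i(A)^2-\sigma_i(L)^2\big)^2+\sum_{k<i\le r}\big(\sigma_i(A)^2-c\tau^2\big)^2\le\gamma\tau^4.$$

Since $\gamma<m$, the bound $\|[H\ F]\|_2\le(1+\sqrt m)^{1/2}\tau$ holds however many columns are appended. Moreover, $\|H\|_F\le\sqrt{\gamma/2}\,\tau^2/\sigma_{\min}(L)$. The off-diagonal block is thus of second order in $\tau$ even if it is never refined.

We now construct a matrix that nearly attains the bound on $\sigma_{k+1}(A)$. As in the eigenstep construction of frames [2], we prescribe the spectrum of $M$ after each column. We use the converse of rank-one interlacing [7, Section 4.3]: if a real symmetric $M$ has eigenvalues $\alpha_i$ and

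$$\alpha_1'\ge\alpha_1\ge\alpha_2'\ge\alpha_2\ge\cdots\ge\alpha_r'\ge\alpha_r,$$

then $M'=M+aa^T$ has eigenvalues $\alpha_i'$ for some real vector $a$.

When $S=\{0\}$ and $t=\|a\|_2^2>0$, the new direction is deflated exactly when $a^TM'a\le t$. Since $\operatorname{tr}M'^2-\operatorname{tr}M^2=2a^TM'a-t^2$, this condition is

$$\operatorname{tr}M'^2-\operatorname{tr}M^2\le2t-t^2,\qquad t=\operatorname{tr}M'-\operatorname{tr}M,\tag{6}$$

and it involves only the two spectra.

Let $r\ge2$, and put

$$c=\frac{n-1}{n+r-2},\qquad h=1-c=\frac{r-1}{n+r-2}.$$

Then $0<h\le\frac12\le c$ and $(n-1)h=(r-1)c$. For $0\le j\le n-1$ and $1\le i\le r-1$, let

$$\beta_i(j)=\min\{c,\ \max\{0,\ jh-(i-1)c\}\},\qquad B_j=\sum_i\beta_i(j)^2.$$

We have $\sum_i\beta_i(j)=jh$. Because $h\le c$, we also have $\beta_{i+1}(j)\le\beta_i(j-1)\le\beta_i(j)$. So the intervals $[\beta_i(j-1),\beta_i(j)]$ lie in $[0,1]$, have disjoint interiors, and have total length $h$. Integrating $2x$ over them gives

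$$0\le B_j-B_{j-1}\le2h-h^2.$$

Now define

$$\mu_j=\big(1+j(2h-h^2)-B_j\big)^{1/2}.$$

Then $\mu_0=1$ and $0\le\mu_j^2-\mu_{j-1}^2\le2h$, so that $0\le\mu_j-\mu_{j-1}\le h$.

The lists $(\mu_j,\beta_1(j),\dots,\beta_{r-1}(j))$ interlace for consecutive $j$, since $\mu_{j-1}\ge1\ge\beta_1(j)$. Hence we can choose columns so that the $j$th list is the spectrum of $M$ after $j+1$ columns. The first column has norm one and is deflated. For each later column,

$$t=h+\mu_j-\mu_{j-1}\in[h,1],\qquad \operatorname{tr}M'^2-\operatorname{tr}M^2=2h-h^2\le2t-t^2.$$

By (6), every column is deflated, and $k=0$. At the end $B_{n-1}=(r-1)c^2=(n-1)hc$, so

$$\sigma_1(A)^4=\mu_{n-1}^2=1+(n-1)h=\frac{rn-1}{r+n-2}\ge\frac{rn}{r+n}.$$

The bound in Theorem 3.1 increases with $d$, and $d\le n$. Together these facts answer our question.

**Theorem 3.2** *Let $r=\min(m,n)\ge2$. Let $W(m,n)$ be the supremum of $\sigma_{k+1}(A)^2/\tau^2$ over all runs of Algorithm 1 with exact deflation on $m$-by-$n$ matrices. With or without refinement,*

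$$\sqrt{\frac{rn}{r+n}}\ \le\ W(m,n)\ \le\ \sqrt{\frac{rn}{r+n}}+\frac n{r+n}.$$

*In particular, $\sqrt{n/2}\le W(m,n)\le\sqrt{n/2}+\frac12$ for $m\ge n$.*

Every test in the example concerns a 1-by-1 block, so no estimator can do better on it. Rank zero is not essential. If $A_0$ is the example and $s$ is large, then $\operatorname{diag}(sI_k,A_0)$ has computed rank $k$ and the same missed singular value.

## 4 Condition Estimation

In practice, $q$ is approximate. For $0<\delta<1$, call the estimator *$\delta$-accurate* if every test satisfies

$$\sigma_{\min}(L)^2\ge(1-\delta)\,\|L^Ty\|_2^2.$$

Such a vector can have a large eigenvector residual, so we need a function that grows more slowly than the square in (4). For $K>0$, let

$$\phi(x)=x-K\log(1+x/K),\qquad \Phi=\operatorname{tr}\phi(M)-\operatorname{tr}\phi(M_S).$$

For $x\ge0$ we have $0\le\phi'(x)\le1$ and $0\le\phi(x)\le x^2/(2K)$. Initially $\Phi=0$. Enlargement and refinement cannot increase $\Phi$, because $\phi$ is nonnegative and increasing.

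By the matrix determinant lemma, insertion increases $\operatorname{tr}\phi(M)$ by

$$\|a\|_2^2-K\log\big(1+a^T(M+KI)^{-1}a\big).$$

Here $a^T(M+KI)^{-1}a$ is the maximum of $2a^Tx-x^T(M+KI)x$ over all $x$. Since $a\in S$, the increase of $\operatorname{tr}\phi(M_S)$ is the same expression with the maximum restricted to $x\in S$. So insertion cannot increase $\Phi$ either.

Consider a deflation. Let $\theta_1\ge\dots\ge\theta_p$ be the eigenvalues of $M_S$ before it, and $\tilde\theta_1\ge\dots\ge\tilde\theta_{p-1}$ those after it. Interlacing gives $\tilde\theta_i\le\theta_i$, and comparison of traces gives

$$\sum_{i<p}(\theta_i-\tilde\theta_i)=q^TMq-\theta_p\le\delta.$$

As $\theta_p\le1$, the increase of $\Phi$ is at most $\delta+\phi(\theta_p)\le\delta+1/(2K)$.

Fischer's inequality [7], applied to (3), gives $\det(I+M/K)\le\det(I+M_S/K)\det(I+N/K)$. Hence $\Phi\ge\operatorname{tr}\phi(N)$, and $\nu:=\|N\|_2$ satisfies

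$$\phi(\nu)\le\delta d+\frac d{2K}\qquad\text{for every }K>0.$$

If $\nu>0$, take $K=\nu/u$ and write $g(u)=1-u^{-1}\log(1+u)$. Then $g(u)\nu\le\delta d+du/(2\nu)$, and therefore

$$\nu\le\frac{\delta d}{g(u)}+\sqrt{\frac{du}{2g(u)}}.$$

The choice $u=3$ has $g(u)>\frac12$ and gives $\nu\le2\delta d+\sqrt{3d}$. The choice $u=\sqrt n$ gives $\nu\le(\delta+o(1))n$.

The term $\delta n$ occurs already for a diagonal matrix. For $n\ge3$, take

$$A=\operatorname{diag}\Big(\sqrt{1+\delta(n-2)},\ \sqrt{1-\delta},\ \dots,\ \sqrt{1-\delta},\ s\Big),\qquad s^2>1+\delta(n-2),\tag{7}$$

padded with zero rows if $m>n$, and use no refinement. The first column is accepted.

Before any middle column, suppose that $S$ is a line with $M_S=\theta\ge1$. The new column is orthogonal to all earlier ones, so the enlarged compression is $\operatorname{diag}(\theta,1-\delta)$. Choose $q$ in this plane with $q^TMq=1$. This choice is $\delta$-accurate and causes a deflation. By the trace, the remaining line has $M_S=\theta-\delta$.

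After the $n-2$ middle columns, $\theta=1$. The last column gives the compression $\operatorname{diag}(1,s^2)$, and an exact deflation removes the old line. Thus $k=1$, although $\sigma_2(A)^2=1+\delta(n-2)$. Combining this with the lower bound of Theorem 3.2 gives the next result.

**Theorem 4.1** *With a $\delta$-accurate estimator, with or without refinement,*

$$\sigma_{k+1}(A)^2\le\|[H\ F]\|_2^2\le\big(2\delta d+\sqrt{3d}\big)\tau^2.$$

*For $m\ge n\ge3$ and no refinement, the supremum of $\sigma_{k+1}(A)^2/\tau^2$ over all matrices and all $\delta$-accurate estimators lies between two positive absolute constants times $\delta n+\sqrt n$. For fixed $\delta$, it is asymptotic to $\delta n$ as $n\to\infty$.*

So accuracy of the singular value estimate alone guarantees the fourth-root law precisely when $\delta=O(n^{-1/2})$. The lower bound concerns the class of $\delta$-accurate estimators. We do not claim that a particular published estimator returns the vectors used for (7).

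In [15], the estimate is improved by one solve, $Lx=y$, and $w=x/\|x\|_2$ is used for deflation. Since $Lw$ is parallel to $y$, the removed direction is unchanged. Since $\|Lw\|_2\le\|L^Ty\|_2$, all the deflations in (7) still take place. A second solve removes the difficulty.

**Algorithm 2 (Safeguarded deflation)**
*This replaces step 3 of Algorithm 1. The input is the current leading block $L$ and any unit vector $y$.*

1. *If $L$ is singular, deflate a unit vector $z$ with $L^Tz=0$ and return.*
2. *Solve $Lx=y$ and $L^Tv=x$.*
3. *If $\|v\|_2\ge\tau^{-2}$, deflate $z=v/\|v\|_2$.*

By the Cauchy–Schwarz inequality,

$$\|LL^Tz\|_2=\frac1{\|v\|_2}\le\frac1{y^T(LL^T)^{-1}y}\le\|L^Ty\|_2^2.$$

Thus the new test succeeds whenever the old one does, and every deflated vector satisfies $\|LL^Tz\|_2\le\tau^2$. Removing $z$ deletes one row and one column from $M_S$ in a suitable basis. This increases $\Psi_0$ by

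$$2\|LL^Tz\|_2^2-(z^TLL^Tz)^2\le2\tau^4.$$

Insertion leaves $\Psi_0$ unchanged. Enlargement and refinement cannot decrease $\|M_S\|_F$, so they cannot increase $\Psi_0$. This proves the following.

**Theorem 4.2** *With Algorithm 2, for arbitrary unit vectors $y$, with or without refinement,*

$$\|N\|_F^2+2\|HL^T\|_F^2\le2d\,\tau^4.\tag{8}$$

*In particular, $\sigma_{k+1}(A)\le\|[H\ F]\|_2\le(2d)^{1/4}\tau$.*

The safeguard costs two triangular solves per column. A poor estimator may still overestimate the rank, but it cannot hide a singular value larger than $(2n)^{1/4}\tau$. For $m\ge n$, this is within a factor $\sqrt2$ of the worst case for exact singular vectors.

## 5 Perturbation Analysis

Let $m>n$, $k\ge1$, $\lambda>0$ and $C=[A\ \lambda b]$. Suppose that (1) was computed with exact or safeguarded deflation. Then (8) holds; in the exact case it follows from (5) with $c=0$.

Apply steps 1 and 2 of Algorithm 1 to the column $\lambda b$, and call the resulting subspace $T$. The method of [15] keeps only the rows belonging to $T$, so it replaces $C$ by

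$$\widehat C=P_TP_T^TC.$$

We assume that no refinement follows this last column, and that the singular vector used to form the solution is exact. We also assume the gap condition

$$\ell:=\sigma_{\min}(L)>\sigma_{k+1}(C),\tag{9}$$

where $L$ is the leading block computed for $A$. Since $S\subseteq T$, we have $\sigma_k(C)\ge\sigma_k(\widehat C)\ge\ell>\sigma_{k+1}(C)\ge\sigma_{k+1}(\widehat C)$.

Let $\Pi$ and $\widehat\Pi$ be the orthogonal projectors onto the dominant $k$-dimensional right singular subspaces of $C$ and $\widehat C$. Put $e=e_{n+1}$, $z=(I-\Pi)e$ and $\hat z=(I-\widehat\Pi)e$. The solution formula $\lambda x=-V_{12}(v_{22}^T)^+$ of [15] becomes

$$\begin{bmatrix}-\lambda x\\1\end{bmatrix}=\frac z{\|z\|_2^2},\qquad \begin{bmatrix}-\lambda\hat x\\1\end{bmatrix}=\frac{\hat z}{\|\hat z\|_2^2}.$$

Here $x$ is the STLS solution from the SVD truncated at rank $k$, and $\hat x$ is the computed solution.

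Both are well defined. If $z$ were zero, $\operatorname{range}(I-\Pi)$ would be a subspace of $\mathbb R^n\times\{0\}$ of dimension $n+1-k$. The minimax theorem would give $\sigma_k(A)\le\sigma_{k+1}(C)$, contrary to $\sigma_k(A)\ge\ell$. The same argument with $P_TP_T^TA$ shows that $\hat z\neq0$. Expanding squared norms now gives

$$\lambda\|x-\hat x\|_2=\frac{\|z-\hat z\|_2}{\|z\|_2\|\hat z\|_2}=\|(\Pi-\widehat\Pi)e\|_2\,\sqrt{1+\lambda^2\|x\|_2^2}\,\sqrt{1+\lambda^2\|\hat x\|_2^2}.\tag{10}$$

Let $R=C-\widehat C$, $G=C^TC$ and $\widehat G=\widehat C^T\widehat C$. Then $\Delta:=G-\widehat G=R^TR$, and $\Delta e=0$ because $b\in T$. Enlargement and insertion do not increase $\Psi_0$, so (8) implies

$$\|R\|_2^4+2\|R\widehat C^T\|_2^2\le2d\tau^4.$$

By the inequality of arithmetic and geometric means, $\|R\|_2\|R\widehat C^T\|_2\le d^{3/4}\tau^3$. The SVD of $\widehat C$ gives $\widehat\Pi=\widehat C^TZ$ with $\|Z\|_2\le1/\ell$. Consequently,

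$$\|\Delta\widehat\Pi\|_2\le\frac{d^{3/4}\tau^3}{\ell},\qquad \|\widehat\Pi e\|_2=\|Z^T\widehat Ce\|_2\le\frac{\lambda\|b\|_2}{\ell}=:\beta.$$

The eigenvalues of $\widehat G$ on $\operatorname{range}(\widehat\Pi)$ are at least $\ell^2$, and those of $G$ on $\operatorname{range}(I-\Pi)$ are at most $\sigma_{k+1}(C)^2$. The $\sin\Theta$ theorem [4] bounds the distance between the subspaces by the residual $\|\Delta\widehat\Pi\|_2$ divided by this gap:

$$\|\Pi-\widehat\Pi\|_2\le\varepsilon:=\frac{d^{3/4}\tau^3}{\ell\,\big(\ell^2-\sigma_{k+1}(C)^2\big)}.\tag{11}$$

This step parallels the a posteriori bounds of [6]. The new ingredient is the a priori estimate (8).

For small $\lambda$ we need a factor $\lambda$ on the right of (10). Put $Y=\Pi(I-\widehat\Pi)$, so that $\|Y\|_2\le\varepsilon$ and

$$(\Pi-\widehat\Pi)e=Ye-(I-\Pi)\widehat\Pi e.$$

The two terms are orthogonal, and the second has norm at most $\varepsilon\beta$. For the first, the identities $GY-Y\widehat G=\Pi\Delta(I-\widehat\Pi)$ and $\Delta e=0$ give

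$$GYe=Y(I-\widehat\Pi)\widehat C^T\lambda b-\Pi\Delta\widehat\Pi e.$$

Each term on the right has norm at most $\varepsilon\ell^2\beta$, since $\|(I-\widehat\Pi)\widehat C^T\|_2\le\ell$ and $\|\Delta\widehat\Pi\|_2\le\varepsilon\ell^2$. Also, $Ye\in\operatorname{range}(\Pi)$, so $\|GYe\|_2\ge\ell^2\|Ye\|_2$. Hence $\|Ye\|_2\le2\varepsilon\beta$ and $\|(\Pi-\widehat\Pi)e\|_2\le\sqrt5\,\varepsilon\beta$. Substituting in (10), we arrive at the error bound.

**Theorem 5.1** *Let the RRULVD of $A$ be computed with exact or safeguarded deflation, with $k\ge1$, and suppose that (9) holds. Let $x$ and $\hat x$ be the rank-$k$ STLS solutions for $C$ and $\widehat C$. Then, with $\varepsilon$ as in (11),*

$$\frac{\|x-\hat x\|_2}{\sqrt{1+\lambda^2\|x\|_2^2}\,\sqrt{1+\lambda^2\|\hat x\|_2^2}}\ \le\ \varepsilon\,\min\Big\{\frac1\lambda,\ \frac{\sqrt5\,\|b\|_2}{\ell}\Big\}.$$

The bound is cubic in $\tau$, requires no refinement, and stays finite as $\lambda\to0$. For comparison, the bound in Theorem 4.1 of [15] is never smaller than $\|x\|_2$. When $\lambda=1$, our theorem concerns the truncated total least squares solution of [5].

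The order $d^{3/4}\tau^3$ cannot be improved. Take $\tau=\lambda=1$ and $n\ge3$. Let $A_0$ be the square example of order $n-1$ from Section 3, padded to $m$ rows. Let $u$ be its dominant left singular vector, and let $\mu=\sigma_1(A_0)^2\ge\sqrt{(n-1)/2}$. Choose orthonormal $f,f'$ orthogonal to $\operatorname{range}(A_0)$, and set

$$p=\frac{u+f}{\sqrt2},\qquad p'=\frac{u-f}{\sqrt2},\qquad A=[A_0\ \ tp],\qquad b=tp+f'.$$

For large $t$ we have $k=1$, $T=\operatorname{span}(p,f')$ and $R=[(I-pp^T)A_0\ \ 0\ \ 0]$. As $t\to\infty$, both $\sigma_1(C)$ and $\sigma_1(\widehat C)$ are asymptotic to $\sqrt2\,t$. With suitable signs, their right singular vectors $v$ and $\hat v$ tend to $(e_n+e_{n+1})/\sqrt2$, and the left singular vector $\hat u$ of $\widehat C$ tends to $p$. Then $R\widehat C^T\hat u\to(\mu/2)p'$ and $\|R^Tp'\|_2=\sqrt{\mu/2}$, so

$$\|\Delta\hat v\|_2\sim\frac{(\mu/2)^{3/2}}{\sqrt2\,t}.$$

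The last two entries of $\Delta\hat v$ vanish, so its angle with $\hat v$ tends to $\pi/2$. Moreover,

$$\|(I-\widehat\Pi)\Delta\hat v\|_2=\|(I-\widehat\Pi)(G-\sigma_1(C)^2I)\hat v\|_2\le\sigma_1(C)^2\sin\angle(v,\hat v).$$

By (10), for all large $t$,

$$\|x-\hat x\|_2\ge\|(I-\widehat\Pi)\Pi e\|_2=|v^Te|\sin\angle(v,\hat v)\ge(1-o(1))\frac{(\mu/2)^{3/2}}{4t^3}\ge\frac{(n-1)^{3/4}}{20\,t^3}.$$

On the same data, the bound on $\|x-\hat x\|_2$ from Theorem 5.1 is asymptotic to $2(n-1)^{3/4}/t^3$.

## 6 Numerical Examples

Table 1 evaluates the preceding formulas for $\sigma_{k+1}(A)/\tau$ when $m\ge n$. Its entries are rounded values of proved expressions, not results of floating-point runs. We take $\delta=0.2$, which allows the smallest singular value to be overestimated by about 12%. Each unimproved estimate in Table 1 of [15] has a larger error than this.

| $n$ | exact deflation, lower bound | exact deflation, upper bound | Algorithm 2, upper bound | example (7), $\delta=0.2$ | standard bound $\sqrt n$ |
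|---|---|---|---|---|---|
| $120$ | 2.78 | 2.87 | 3.94 | 4.96 | 10.95 |
| $10^4$ | 8.41 | 8.44 | 11.89 | 44.73 | 100 |
| $10^6$ | 26.59 | 26.60 | 37.61 | 447.21 | 1000 |

Table 1: Size of the worst missed singular value, in units of $\tau$.

The table shows the following.

- The two bounds for exact deflation differ by about 3% at $n=120$, the largest number of columns tested in [15].
- At that size, a moderately inaccurate estimator can already miss a larger singular value than any estimator can under Algorithm 2.

Conclusion: Test every column, and make both triangular solves before deflating.

## References

[1] R. Badeau, G. Richard and B. David. Fast and stable YAST algorithm for principal and minor subspace tracking. *IEEE Trans. Signal Process.*, 56(2008), 3437–3446.

[2] J. Cahill, M. Fickus, D. G. Mixon, M. J. Poteet and N. Strawn. Constructing finite frames of a given spectrum and set of lengths. *Appl. Comput. Harmon. Anal.*, 35(2013), 52–73.

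[3] Y. Chahlaoui, K. Gallivan and P. Van Dooren. Recursive calculation of dominant singular subspaces. *SIAM J. Matrix Anal. Appl.*, 25(2003), 445–463.

[4] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 7(1970), 1–46.

[5] R. D. Fierro, G. H. Golub, P. C. Hansen and D. P. O'Leary. Regularization by truncated total least squares. *SIAM J. Sci. Comput.*, 18(1997), 1223–1241.

[6] R. D. Fierro and J. R. Bunch. Bounding the subspaces from rank revealing two-sided orthogonal decompositions. *SIAM J. Matrix Anal. Appl.*, 16(1995), 743–759.

[7] R. A. Horn and C. R. Johnson. *Matrix Analysis*, 2nd Ed. Cambridge University Press, 2013.

[8] S. Massei. Some algorithms for maximum volume and cross approximation of symmetric semidefinite matrices. arXiv:2007.04858.

[9] R. Mathias and G. W. Stewart. A block QR algorithm and the singular value decomposition. *Linear Algebra Appl.*, 182(1993), 91–100.

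[10] B. D. Rao. Unified treatment of LS, TLS and truncated SVD methods using a weighted TLS framework. In *Recent Advances in Total Least Squares Techniques and Errors-in-Variables Modeling*, S. Van Huffel, ed., SIAM, 1997, 11–20.

[11] G. W. Stewart. An updating algorithm for subspace tracking. *IEEE Trans. Signal Process.*, 40(1992), 1535–1541.

[12] G. W. Stewart. Updating a rank-revealing ULV decomposition. *SIAM J. Matrix Anal. Appl.*, 14(1993), 494–499.

[13] A.-J. van der Veen. A Schur method for low-rank matrix approximation. *SIAM J. Matrix Anal. Appl.*, 17(1996), 139–160.

[14] S. Van Huffel and H. Zha. An efficient total least squares algorithm based on a rank-revealing two-sided orthogonal decomposition. *Numerical Algorithms*, 4(1993), 101–133.

[15] W. Xu, S. Qiao and Y. Wei. An algorithm for solving rank-deficient scaled total least square problems. Manuscript, McMaster University and Fudan University.

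[16] Y. Zhang. An improved incremental singular value decomposition and new error bounds. arXiv:2204.05398, version of May 2026.
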